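# Tight Generalization Bounds for Multi-Round Data Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic stability is the standard justification for using one dataset many times, and weaker notions of stability are sought in the hope of making such reuse nearly free. We determine how far any notion can go. Suppose that $k$ bounded expectations, chosen in $r$ adaptive rounds, must each be estimated within $\alpha$. We show that the sample complexity is $\min\{r,1+\alpha\sqrt k\}/\alpha^2$ up to powers of $\log k$, and we find its exact order in three ranges. If $r\le\log k$ or $r\le\alpha k^{0.49}$, it is $\Theta(r\log k/\alpha^2)$, so no method improves on a fresh batch per round by more than a constant factor. If $\log^3k\le r\le\alpha\sqrt k/\log k$, it is $\Theta(r\log(\alpha^2k/r^2)/\alpha^2)$. Earlier lower bounds of order $\alpha^{-2}$ grew only like $\sqrt r$. We also show that adaptivity has a price even when the queries are few: for small $\alpha$, fully adaptive queries need between $\Omega(\log^2k/\alpha^2)$ and $O(\log^3k/\alpha^2)$ samples, against $\Theta(\log k/\alpha^2)$ without adaptivity. As an application, fresh minibatches are an optimal way to estimate population gradients in high dimension.

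## 1 Introduction

A learning procedure usually consults its data many times, and what it asks next depends on what it has already seen. Algorithmic stability explains why the results can still generalize. Bousquet and Elisseeff (2002) derived exponential generalization bounds from uniform stability, and the optimal form of these bounds is now known (Feldman and Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026). Deng, He and Su (2021) argued that worst-case sensitivity is too pessimistic. Their locally elastic stability puts an average sensitivity in its place. This raises a question that no single definition can settle: how much can be gained by *any* weakening of stability?

The model of Dwork et al. (2015a) and Hardt and Ullman (2014) makes the question precise. An analyst asks for $k$ expectations in $r$ rounds, and a mechanism that holds $m$ examples must answer each within $\alpha$. The classical mechanisms are of two kinds. *Sample splitting* spends a fresh batch on every round and needs $O(r\log k/\alpha^2)$ examples. *Stable* mechanisms reuse the data and need $\tilde O(\sqrt k/\alpha^2)$ examples (Bassily et al., 2016). Stability parameters often accumulate like a square root, so one might hope that a finer notion would replace $r$ by $\sqrt r$. When $k$ is much smaller than $m$, one might even hope to remove the dependence on $r$. We show that both hopes fail, and we identify the point at which reuse begins to pay.

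### 1.1 A Motivating Example

Consider training a network with $d$ parameters for $T$ gradient steps. Each step is a round that asks for $d$ expectations, the coordinates of the population gradient. Fresh minibatches estimate them all from $O(T\log d/\alpha^2)$ examples. Could a carefully stabilized multi-pass method give the same guarantee with far fewer? Our results place the threshold at $d\approx T/\alpha^2$. Polynomially below it, reuse saves a polynomial factor. Polynomially above it, reuse saves at most a constant.

### 1.2 Our Contribution

Our first contribution is a lower bound that holds for every mechanism, regardless of its running time or stability (Theorem 3.1). It shows that each round can destroy $\log k/\alpha^2$ examples' worth of information. When the queries are few, the proof uses a geometric attack that works even for Gaussian data with known covariance.

Our second contribution is an upper bound that matches up to logarithms for all $k,r,\alpha$, and up to constants in the ranges above (Theorem 3.2). It rests on a mechanism that repairs a stream of mostly correct guesses. The analysis follows the principle behind locally elastic stability: average sensitivity controls the error, and worst-case sensitivity only has to be moderately small.

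### 1.3 Related Work

Hardt and Ullman (2014) and Steinke and Ullman (2015) proved the first lower bounds, using fingerprinting codes. The latter yields $\Omega(\sqrt k/\alpha)$ for fully adaptive queries. At constant accuracy and with polynomially many queries, essentially linear growth in $r$ is already implicit in the former. The closest work to ours is that of Lyu and Talwar (2025). Given enough queries, their $r$-round attacks force about $\sqrt r\log k/(\alpha^2\log(1/\alpha))$ examples. Wang et al. (2016) and Nissim et al. (2018) prove stronger bounds for restricted classes of mechanisms.

On the algorithmic side, the stability approach was refined by Feldman and Steinke (2018), Jung et al. (2020) and Blanc (2023). The fully adaptive problem is also the subject of a recent preprint of Gribelyuk et al. (2026). We have not compared our mechanism with that work in detail, and we claim no priority for the polynomial order in the case $r=k$. Our subject is the dependence on $r$ and the exact price of adaptivity.

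## 2 Data Reuse and Elastic Steps

Let $\mathcal D$ be a distribution on a space $\mathcal Z$. A *query* is a measurable function $q:\mathcal Z\to[-1,1]$, and $\mathcal Dq$ denotes its mean. A *mechanism* receives $S\sim\mathcal D^m$. In each round an *analyst* submits a list of queries and receives an answer to each. Both parties may be randomized. The analyst may know $\mathcal D$, but learns about $S$ only through the answers. We write $c,C$ for positive universal constants.

**Definition 2.1 (Sample complexity).** Let $m^*(k,r,\alpha)$ be the least $m$ such that, on every space $\mathcal Z$, some mechanism has the following property. For every $\mathcal D$ and every analyst who asks at most $k$ queries in at most $r$ rounds, with probability at least $9/10$ every query $q$ is answered within $\alpha$ of $\mathcal Dq$.

### 2.1 Elastic Steps

Consider an interaction that consists of finitely many steps, whose outcomes form a transcript $\Pi$. Given the history, the outcome $y$ of a step has a positive density $P_S(y)$ with respect to a fixed measure. One outcome, written $0$, is *quiet*, and all others are *alarms*. Let $p_S$ be the conditional probability of an alarm.

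**Definition 2.2 (Elastic step).** A step is $u$-elastic in a block of the data if, whenever $S$ and $S'$ differ in one example of that block,
$$
\left|\log\frac{P_S(y)}{P_{S'}(y)}\right|\le\begin{cases}u,&y\ne0,\\ u\,p_S,&y=0.\end{cases}
$$

**Lemma 2.1.** Suppose that, after every history, the next step either does not depend on a given block or is $u$-elastic in it. Let $N$ count the alarms in steps of the second kind. Assume that $N\le H$ always, where $H\ge1$ and $u\sqrt{32H}\le1$. Let $\rho$ be the density, with respect to $\mathcal D$, of the conditional law given $\Pi$ of one example of the block. For $\kappa>0$, let $\bar\rho$ be $\rho$ clipped to $[e^{-\kappa},e^\kappa]$. Then
$$
\mathbb E\int(\sqrt\rho-1)^2\,d\mathcal D\le2u^2\,\mathbb EN,
\qquad
\mathbb E\int|\rho-\bar\rho|\,d\mathcal D\le4\exp\Big(-\frac{\kappa}{u\sqrt{32H}}\Big).
$$

Paying only for alarms is the idea of the sparse vector technique (Dwork et al., 2009) and of target charging (Cohen and Lyu, 2023). Lemma 2.1 is the form of it that we need.

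### 2.2 Connection with Locally Elastic Stability

Deng et al. (2021) bound the change in the loss at $z$, when $z_i$ is removed, by a function $\beta_m(z_i,z)$. An average of $\beta_m$ enters their generalization bound, while its supremum enters only the condition on the sample size. The two inequalities of Lemma 2.1 play these two roles. Definition 2.2 applies the principle to the log-likelihood of the transcript, which is why it composes across steps.

## 3 Generalization Bounds

**Assumptions.** Throughout, $k\ge16$, $1\le r\le k$ and $0<\alpha\le10^{-5}$. We have not optimized constants.

**Theorem 3.1 (Lower bound).**
$$
m^*(k,r,\alpha)\ge\frac c{\alpha^2}\left[\min\{r,\log k\}\log k+\min\{r,\alpha\sqrt k\}\log\Big(2+\frac{\alpha^2k}{r^2}\Big)\right].
$$

**Theorem 3.2 (Upper bound).**
$$
m^*(k,r,\alpha)\le\frac C{\alpha^2}\min\left\{r\log k,\ \ r\log\Big(2+\frac{\alpha^2k}{r^2}\Big)+r\log\log k+\log^3k,\ \ \alpha\sqrt k\log^4k+\log^3k\right\}.
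$$

Comparing the two theorems gives the following.

**Corollary 3.3.**

1. If $r\le\log k$ or $r\le\alpha k^{0.49}$, then $m^*=\Theta(r\log k/\alpha^2)$.
2. If $\log^3k\le r\le\alpha\sqrt k/\log k$, then $m^*=\Theta\big(r\log(\alpha^2k/r^2)/\alpha^2\big)$.
3. For all parameters, the ratio of $m^*$ to $\min\{r,1+\alpha\sqrt k\}/\alpha^2$ lies between $c$ and $C\log^4k$.
4. If $\alpha\le1/(\sqrt k\log k)$, then $c\log^2k\le\alpha^2m^*(k,k,\alpha)\le C\log^3k$.

By part 4, for fixed $k$ and large $m$ the best possible error is at least $c\log k/\sqrt m$. The nonadaptive rate $\sqrt{\log k/m}$ is therefore out of reach under any notion of stability.

**Remark 3.1 (The lower bound).** Fingerprinting identifies sample points, which takes a number of queries that grows with $m$. With few queries we need another idea. The analyst forces the mechanism to reveal an estimate of a Gaussian mean, and then moves to a random subspace of half the dimension that contains the error of this estimate. Each move multiplies the mechanism's posterior by a function whose logarithm is subharmonic. The more accurate the estimate was, the more curvature this removes. The data supply only $m$ units of curvature, and a probability density cannot lose more than it has.

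**Remark 3.2 (The upper bound).** We divide the data into $O(\log k)$ blocks, each of which checks the one before it. Every alarm is used to reweight the earlier block toward the later one. A regret bound then limits the alarms of a block by the information leaked about it and its predecessor. By Lemma 2.1, this information is limited in turn by their alarms. The resulting recursion contracts, so the last block almost never raises an alarm and stays fresh. The use of a checking sample comes from Dwork et al. (2015b), updating on alarms from Hardt and Rothblum (2010), and the posterior viewpoint from Jung et al. (2020).

## 4 Comparisons with Other Approaches to Data Reuse

### 4.1 Sample Splitting

Sample splitting is the first term of Theorem 3.2, and it is optimal in the ranges of Corollary 3.3(1). Outside them it can be beaten. If $r$ is of order $\alpha\sqrt k/\log k$ and at least $\log^3k$, the optimal cost per round is of order $\log\log k/\alpha^2$. If $\alpha\le1/(\sqrt k\log k)$, the cost stops growing after $O(\log^2k)$ batches.

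### 4.2 Differential Privacy

The bound of Bassily et al. (2016) keeps the empirical mean of every query close to its population mean. Nissim et al. (2018) show that accurate mechanisms with this property need $\tilde\Omega(\sqrt k/\alpha^2)$ examples. Theorem 3.2 is consistent with their result because our mechanism lets the sample become biased and then reweights it.

### 4.3 Fingerprinting Lower Bounds

Theorem 3.1 improves the $\sqrt r$ of Lyu and Talwar (2025) to $r$ when there are enough queries, and it loses no factor of $\log(1/\alpha)$. For $k\le\alpha^{-2}$, the bound $\sqrt k/\alpha$ does not exceed the cost of a single query. To our knowledge, Theorem 3.1 is the first separation of adaptive from nonadaptive sample complexity for unrestricted mechanisms in that range.

## 5 Data Reuse and Stochastic Gradient Descent

Let $l(\theta,z)$ be a loss on $\mathbb R^d\times\mathcal Z$ with $\|\nabla_\theta l\|_\infty\le1$. A gradient oracle holds $m$ examples and is called at $T$ adaptively chosen points $\theta_t$. With probability at least $9/10$, it must return every $\mathbb E_z\nabla_\theta l(\theta_t,z)$ within $\alpha$ in each coordinate. Let $M(d,T,\alpha)$ be the least $m$ for which every such loss admits an oracle that works for all distributions and all callers.

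**Proposition 5.1.** Let $d\ge16$ and $3\alpha\le10^{-5}$. Then
$$
M(d,T,\alpha)\le C\min\left\{\frac{T\log(dT)}{\alpha^2},\ \frac{\sqrt{dT}\log^4(dT)}\alpha+\frac{\log^3(dT)}{\alpha^2}\right\}.
$$
If $d\ge T/\alpha^2$, then $M\ge cT\log(2+\alpha^2d/T)/\alpha^2$. In particular, $M=\Theta(T\log d/\alpha^2)$ for $d\ge(T/\alpha^2)^{1.01}$.

The upper bound needs neither convexity nor smoothness. The caller in the lower bound is adversarial, so the proposition does not say that SGD overfits. It says that in high dimension, a guarantee that beats fresh minibatches must use the structure of the loss, the distribution or the update rule, as the analyses of Hardt et al. (2016) and Deng et al. (2021) do.

## 6 Conclusion and Future Work

We have determined the cost of $r$ rounds of data reuse up to logarithms everywhere, and up to constants in three ranges. Two gaps remain in our bounds. For few queries and many rounds, we do not know whether the truth is $\log^2k/\alpha^2$ or $\log^3k/\alpha^2$, or lies between them. For $r$ near or above $\alpha\sqrt k$, the logarithmic factors do not match. It would also be useful to know which properties of neural network training rule out our attacks. Local elasticity is a natural candidate.

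# Appendix

## A Technical Details

The theorems follow from three lemmas.

**Lemma A.1.** Let $b\ge1$ and $1\le T\le r$ be integers with $2^T\le1/\alpha$ and $2^{T+3}5^b\le k$. Then $m^*(k,r,\alpha)\ge Tb/(2000\alpha^2)$.

**Lemma A.2.** If $r\le\alpha\sqrt k$, then $m^*(k,r,\alpha)\ge cr\log(2+\alpha^2k/r^2)/\alpha^2$. The attack uses a finite space $\mathcal Z$ and asks at most $k/r$ queries per round, all with values in $\{0,\pm1\}$.

**Lemma A.3.** Let $1\le B\le k$. There is a mechanism that uses
$$
C\big(\alpha^{-2}\log^3k+\alpha^{-1}\sqrt B\log^4k\big)
$$
examples and has the following property. Suppose that an analyst adaptively submits at most $k$ queries $q_t$, each with a guess $g_t$, and that $\mathbb E\,\#\{t:|g_t-\mathcal Dq_t|>\alpha\}\le B$. Then, with probability at least $9/10$, all answers are accurate within $7\alpha$.

**Proof of Theorem 3.1.** It suffices to prove each summand separately. Estimating the bias of one coin gives $m^*\ge c/\alpha^2$. This covers the first summand when $k<625$ and the second when $\alpha\sqrt k<1$. When $\alpha\sqrt k\ge1$, the second summand follows from Lemma A.2 with $\min\{r,\lfloor\alpha\sqrt k\rfloor\}$ rounds.

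For the first summand with $625\le k\le\alpha^{-4}$, apply Lemma A.1 with $T=\min\{r,\lfloor\frac14\log_2k\rfloor\}$ and $b=\lfloor\frac14\log_5k\rfloor$. If $k>\alpha^{-4}$, put $r'=\min\{r,\lceil\log k\rceil\}$. Since $k>10^{20}$, we have $r'\le k^{1/8}$ and hence $\alpha^2k/r'^2\ge k^{1/4}$. Lemma A.2 with $r'$ rounds gives the claim. ∎

**Proof of Theorem 3.2.** The first term is sample splitting, analyzed by Hoeffding's inequality and a union bound. The third is Lemma A.3 with accuracy $\alpha/7$, $B=k$ and $g_t=0$.

For the second term, put $B=\min\{k,\ r^2/(\alpha^2\log^8k)\}$. If $B<1$, then $\log k\le\log(\alpha^2k/r^2)+8\log\log k$, and sample splitting suffices. Otherwise, reserve a fresh batch of $C\log(2k/B)/\alpha^2$ examples for each round, and use its empirical means as guesses. Each guess misses by more than $\alpha/7$ with conditional probability at most $B/k$. Pass the queries and guesses one at a time to the mechanism of Lemma A.3, run with accuracy $\alpha/7$ on separate data. The batches count as part of the analyst's randomness. The total number of examples is at most
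$$
C\alpha^{-2}\big(r\log(2k/B)+r+\log^3k\big),
$$
and $\log(2k/B)\le2\log(2+\alpha^2k/r^2)+8\log\log k$. ∎

In both lower bounds, $\mathcal D$ is drawn at random and given to the analyst. A mechanism as in Definition 2.1 still succeeds with probability at least $9/10$.

### A.1 Proof of Lemma A.1

Put $d_t=b2^{T+3-t}$ for $1\le t\le T+1$, so that $d_{T+1}=4b\ge4$. Draw $\theta\sim\mathcal N(0,I/(10d_1))$ in $\mathbb R^{d_1}$ and let $\mathcal D=\mathcal N(\theta,I)$. For a unit vector $v$, the query $q_v(z)=\sin\langle v,z\rangle$ has mean $e^{-1/2}\sin\langle v,\theta\rangle$.

**The attack.** Start with $V_1=\mathbb R^{d_1}$. In round $t$ the analyst has a subspace $V_t$ of dimension $d_t$, with orthogonal projection $P_t$, and does the following.

1. Split $V_t$ into $d_t/b$ orthogonal subspaces of dimension $b$. In the unit sphere of each, take a $\frac12$-net with at most $5^b$ points (the construction of Kochol, 1994). Ask $q_v$ for every net point $v$, and receive $a_v$.
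2. Choose $y_t$ in the unit ball of $V_t$ to minimize $\max_v|a_v-e^{-1/2}\sin\langle v,y_t\rangle|$.
3. Put $e_t=P_t\theta-y_t$. Draw $V_{t+1}$ uniformly among the $d_{t+1}$-dimensional subspaces of $V_t$ that contain $e_t$.

The nets are measurable functions of $V_t$, and $y_t$ is a measurable function of $V_t$ and the answers. The number of queries is at most $\sum_t(d_t/b)5^b\le k$.

**The errors are small.** By Markov's inequality, with probability at least $0.8$ we have $\|\theta\|\le1$ and all answers are accurate. On this event both $y_t$ and $P_t\theta$ fit the answers within $\alpha$. Since $\cos\ge\cos1$ on $[-1,1]$, every net point satisfies $|\langle v,e_t\rangle|\le2\sqrt e\,\alpha/\cos1\le7\alpha$. The projection of $e_t$ onto each of the $d_t/b$ subspaces thus has norm at most $14\alpha$, and $\|e_t\|^2\le196\alpha^2d_t/b$. Therefore
$$
d_t\,\mathbb E\|e_t\|^{-2}\ge\frac{0.8\,b}{196\,\alpha^2}.\tag{1}
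$$

**The posterior.** We use a case of the Blaschke–Petkantschin formula. If $e$ has density $f$ on $\mathbb R^d$ and $V$ is uniform among the $d'$-dimensional subspaces containing $e$, then given $V$ the vector $e$ has density proportional to $f(e)\|e\|^{d-d'}$ on $V$. To see this, note that the pairs consisting of a unit vector and a subspace containing it carry a unique rotation-invariant probability measure. It can be generated by drawing either member first. In polar coordinates, the two descriptions then differ only in the radial factors $\|e\|^{d-1}$ and $\|e\|^{d'-1}$.

Let $\mathcal G_t$ be generated by the sample $z_1,\dots,z_m$, the mechanism's coins and $V_1,\dots,V_t$. Then $y_s$ is $\mathcal G_t$-measurable for $s\le t$. We claim that the affine space $A_t=\theta+V_t$ is $\mathcal G_t$-measurable, and that given $\mathcal G_t$ the parameter $\theta$ has density on $A_t$
$$
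\pi_t(x)\propto\exp\Big(-5d_1\|x\|^2-\frac12\sum_{i=1}^m\|z_i-x\|^2\Big)\prod_{s<t}\|P_sx-y_s\|^{d_s/2}.\tag{2}
$$
For $t=1$ this is Bayes' rule. Suppose it holds for $t$. The vector $\theta-e_t=(I-P_t)\theta+y_t$ is $\mathcal G_t$-measurable, so $e_t$ has a conditional density on $V_t$. In particular, $e_t\ne0$ almost surely. Further, $A_{t+1}=(\theta-e_t)+V_{t+1}$ is $\mathcal G_{t+1}$-measurable. The formula above restricts the density to $A_{t+1}$ and multiplies it by $\|e_t\|^{d_t-d_{t+1}}=\|e_t\|^{d_t/2}$. This proves (2).

**Curvature.** Write $\pi=\pi_{T+1}$ and $d'=d_{T+1}$, and let $\Delta$ be the Laplacian on $A_{T+1}$. The exponents in (2) are even, so $\pi$ is a polynomial times a Gaussian, and $\int\Delta\pi=0$. Almost everywhere,
$$
\pi\,\Delta\log\pi=\Delta\pi-\|\nabla\pi\|^2/\pi\le\Delta\pi.
$$
Hence $\int\pi\,\Delta\log\pi\le0$. This is the nonnegativity of Fisher information, as used in the van Trees inequality (Gill and Levit, 1995).

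Since $V_{T+1}\subseteq V_s$, for $e=P_sx-y_s$ we have
$$
\Delta\log\|e\|=\frac{d'}{\|e\|^2}-\frac{2\|P_{T+1}e\|^2}{\|e\|^4}\ge\frac{d'-2}{\|e\|^2}\ge\frac{d'}{2\|e\|^2}.
$$
The Gaussian factor in (2) contributes $-d'(m+10d_1)$ to $\Delta\log\pi$. Taking expectations, dividing by $d'$ and using (1),
$$
m+10d_1\ge\frac14\sum_{s=1}^Td_s\,\mathbb E\|e_s\|^{-2}\ge\frac{Tb}{1000\alpha^2}.
$$
Finally, $10d_1=40b2^T\le40b/\alpha\le b/(2000\alpha^2)$. ∎

### A.2 Proof of Lemma A.2

We use the one-time pads of Hardt and Ullman (2014) and a batched form of the code of Steinke and Ullman (2015). As in Bun et al. (2014) and Lyu and Talwar (2025), a reconstruction step lets many copies of the code run at once. Put
$$
h=\lfloor(400\alpha)^{-2}\rfloor,\qquad b=\lfloor\log_2(2+\alpha^2k/r^2)\rfloor,\qquad G=bh.
$$

**A family of sign vectors.** There are $\phi_1,\dots,\phi_{100h}\in\{\pm1\}^h$ such that $\frac1{100h}\sum_j|\langle\phi_j,x\rangle|\ge\frac12\|x\|_2$ for all $x$ (cf. Schechtman, 1981). Indeed, draw them uniformly at random. Khintchine's inequality gives $\mathbb E|\langle\phi_j,x\rangle|\ge\|x\|_2/\sqrt2$. By symmetrization and contraction, the largest shortfall of the average below its mean, over the unit ball, has expectation at most $2\sqrt{h/(100h)}=0.2$.

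Let $\Sigma\subseteq\{\pm1\}^G$ consist of the vectors $(\epsilon_1\phi_j,\dots,\epsilon_b\phi_j)$ for all $j$ and all $\epsilon\in\{\pm1\}^b$. Then $|\Sigma|\le100h2^b$. For $x=(x_1,\dots,x_b)$ with $x_i\in\mathbb R^h$,
$$
\max_{\sigma\in\Sigma}|\langle\sigma,x\rangle|=\max_j\sum_i|\langle\phi_j,x_i\rangle|\ge\frac12\sum_i\|x_i\|_2\ge\frac{\|x\|_1}{2\sqrt h}.\tag{3}
$$

**The attack.** There are $G$ groups of $U$ users, where $U$ is so large that $m/(GU)+U^{-1/2}\le0.01$. Each user $x$, whose group is $i(x)$, gets an independent uniform pad $\omega_x\in\{\pm1\}^{r^2}$. The space $\mathcal Z$ consists of all pairs $(x,\omega)$, and $\mathcal D$ is uniform on the points $(x,\omega_x)$. Every user starts *active*, with score $Z(x)=0$.

Each round handles $r$ new indices $\tau\in[r^2]$ in parallel. For each of them the analyst does the following.

1. Draw independent biases $p_{\tau,i}$ uniformly from $[-1,1]$. Then draw independent signs $c_\tau(x)$ with means $p_{\tau,i(x)}$.
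2. For every $\sigma\in\Sigma$, ask
$$
q_{\tau,\sigma}(x,\omega)=\sigma_{i(x)}\,\mathbf 1\{x\text{ active}\}\,\omega_\tau\,\omega_{x,\tau}\,c_\tau(x).
$$
Its mean is $\langle\sigma,F_\tau\rangle/G$, where $F_{\tau,i}$ is $1/U$ times the sum of $c_\tau(x)$ over the active users of group $i$.
3. Choose $y_\tau\in[-1,1]^G$ to minimize the largest difference between $\langle\sigma,y_\tau\rangle/G$ and the answer to $q_{\tau,\sigma}$. For each active $x$, add $y_{\tau,i(x)}(c_\tau(x)-p_{\tau,i(x)})$ to $Z(x)$.

At the end of the round, users with $|Z(x)|>10r$ become inactive for good. A round changes a score by at most $2r$, so $|Z(x)|\le12r$ always. Since $2^b\le3\alpha^2k/r^2$, a round has at most $300h\alpha^2k/r\le k/r$ queries.

**Users outside the sample.** Condition on the sample, the mechanism's coins, all variables of earlier rounds, the current biases, and the current products $\omega_{x,\tau}c_\tau(x)$. These determine the active set and the current vectors $y_\tau$. If $x$ is not in the sample, its current pad bits are uniform and appear only through those products. Its current signs therefore remain independent, with means $p_{\tau,i(x)}$.

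It follows that the change in $Z(x)$ over the round has conditional mean zero and conditional second moment at most $r$. Given that $x$ is outside the sample, its final score satisfies $\mathbb EZ(x)=0$ and $\mathbb EZ(x)^2\le r^2$. By Chebyshev's inequality, $x$ becomes inactive with probability at most $0.01$. At most $m$ users are in the sample, so
$$
\mathbb E\sum_xZ(x)\le12rm,\qquad\mathbb E\|F_\tau-p_\tau\|_1\le0.02\,G.\tag{4}
$$

**The total score.** If all answers are accurate, then $|\langle\sigma,y_\tau-F_\tau\rangle|\le2\alpha G$ for all $\sigma$, and (3) gives $\|y_\tau-F_\tau\|_1\le4\alpha\sqrt h\,G\le0.01G$. Otherwise this norm is at most $2G$. Together with (4),
$$
\mathbb E\|y_\tau-p_\tau\|_1\le(0.01+0.2+0.02)G\le G/4.
$$

Fix $\tau$ and $i$. Condition on all randomness up to the end of that round, except for $p=p_{\tau,i}$ and the signs $c_\tau(x)$ in group $i$. Then $y=y_{\tau,i}$ is a function of the active signs alone. Differentiating the polynomial $g(p)=\mathbb E[y\mid p]$ gives
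$$
(1-p^2)g'(p)=\mathbb E\Big[y\sum_{x\text{ active in group }i}(c_\tau(x)-p)\ \Big|\ p\Big].
$$
By integration by parts, the left side has mean $2\mathbb E[py]\ge\frac23-2\mathbb E|y-p|$. Summing over $\tau$ and $i$ yields $\mathbb E\sum_xZ(x)\ge r^2G/6$. With (4), we obtain $m\ge rG/72$, which is the claim. ∎

### A.3 Proof of Lemma 2.1

Fix $S,S'$ that differ in the chosen example, and run the interaction on $S$. For an elastic step, let $\ell$ be the log-likelihood ratio of its outcome and let $p=p_S$. Conditionally on the history, $\mathbb E\ell^2\le2u^2p$ and $\mathbb Ee^{-\ell}=1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb E\ell\le2u^2p,\qquad\mathbb Ee^{\omega\ell}\le e^{4\omega^2u^2p}\quad\text{for }1\le\omega\le1/u.\tag{5}
$$

Let $Q_1$ be the joint law of the chosen example and $\Pi$, and let $Q_0$ be the product of its marginals. Then $\rho=dQ_1/dQ_0$. We obtain $Q_0$ by running the interaction with that example replaced by an independent copy. Joint convexity, the chain rule and (5) give $\mathrm{KL}(Q_1\|Q_0)\le2u^2\mathbb EN$. The first claim follows because $\int(\sqrt\rho-1)^2dQ_0\le\mathrm{KL}(Q_1\|Q_0)$.

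For the second claim, put $\nu=1/(u\sqrt{32H})$. By (5) with $\omega=2\nu$, the process $\exp(2\nu\sum\ell-\sum p/(2H))$ is a supermartingale. So is $\exp(\sum p/(2H)-N/H)$, because $1-e^{-1/H}\ge1/(2H)$. The Cauchy–Schwarz inequality and $N\le H$ give $\mathbb Ee^{\nu\sum\ell}\le\sqrt e$. Hence $\mathbb P(\sum\ell>\kappa)\le\delta:=2e^{-\nu\kappa}$.

Thus $\mathbb P_S(E)\le e^\kappa\mathbb P_{S'}(E)+\delta$ for every event $E$, and likewise with $S$ and $S'$ exchanged. Averaging gives the same two inequalities for $Q_1$ and $Q_0$. Applied to $\{\rho>e^\kappa\}$ and $\{\rho<e^{-\kappa}\}$, they bound each of $\int(\rho-e^\kappa)_+dQ_0$ and $\int(e^{-\kappa}-\rho)_+dQ_0$ by $\delta$. ∎

### A.4 Proof of Lemma A.3

**The mechanism.** Set
$$
J=\lceil\log_2k\rceil+5,\quad\lambda=\frac{5J}\alpha,\quad\eta=\frac1{6\lambda},\quad\kappa=\frac1{4J},\quad H=\lceil60B\rceil,
$$
$$
n=\big\lceil400\lambda^2+400J\lambda\sqrt H\log(16\lambda H4^J)\big\rceil.
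$$
Use $J$ blocks $S_1,\dots,S_J$ of $n$ examples each. The total is $O(J^3/\alpha^2+J^3\sqrt B\log(k/\alpha)/\alpha)$. If $k\ge1/\alpha$, then $\log(k/\alpha)\le2\log k$. Otherwise $\sqrt B\log(k/\alpha)=O(1/\alpha)$. In both cases the total is as stated.

Maintain weight functions $v_2,\dots,v_J:\mathcal Z\to[e^{-2\kappa},e^{2\kappa}]$, initially equal to $1$. Given a query $q$ with guess $g$, put $f_J=q$ and $f_{j-1}=v_jf_j$, so that $|f_j|\le2$. Let $\mu_j$ be the mean of $f_j$ on $S_j$. Start from the *state* $(a,w)=(g,5\alpha)$. For each level $j=1,\dots,J$ in turn:

1. Compute $W^\pm=\exp\big(\lambda(\pm(\mu_j-a)-w)-5j\big)$.
2. Draw $s_j\in\{0,+1,-1\}$ with probabilities proportional to $(1,W^+,W^-)$.
3. If $s_j\ne0$, raise an alarm and replace the state by $(\mu_j+\xi,0)$, where $\xi$ has density $\lambda e^{-2\lambda|\xi|}$.

Answer with the final $a$. Then replace each $v_j$ by $v_j+\eta s_jf_j$, clipped pointwise to $[e^{-2\kappa},e^{2\kappa}]$. If the total number of alarms has reached $H$, *halt*, and from then on return the guesses.

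Let $N_j$ be the number of alarms at level $j$, and put $\bar N_j=\mathbb EN_j$. Note that $N_j\le H$. Below, $\sum_t$ runs over the queries processed before halting, and we suppress the index $t$.

**Step 1: elasticity.** In Steps 1–3 we fix the analyst's randomness. The transcript $\Pi$ lists all signs and states, and it determines all the functions $f_j$ and $v_j$. Given the history, a step at level $j$ depends on the data only through $\mu_j$. Replacing one example of $S_j$ moves $\mu_j$ by at most $4/n$.

As a function of $\mu_j$, the log-density of an alarm outcome is $4\lambda$-Lipschitz. The log-probability of the quiet outcome has derivative at most $\lambda p$ in absolute value, where $p$ is the alarm probability, and $\log p$ is $2\lambda$-Lipschitz. The step is therefore $u$-elastic in $S_j$ with $u=16\lambda/n$. Our choice of $n$ gives $\lambda u\le1/25$ and $u\sqrt{32H}\le1$.

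By symmetry, all examples of $S_j$ have the same posterior density $\rho_j$. Lemma 2.1 gives
$$
\mathbb E\int(\sqrt{\rho_j}-1)^2d\mathcal D\le2u^2\bar N_j,\qquad\mathbb E\int|\rho_j-\bar\rho_j|\,d\mathcal D\le\frac{4^{-J}}{4\lambda H}.\tag{6}
$$
For $j\ge2$, we now bound $\Gamma_j=\lambda\,\mathbb E\sum_ts_j(\mu_j-\mu_{j-1})$ from both sides.

**Step 2: an upper bound on $\Gamma_j$.** Conditioning on $\Pi$,
$$
\Gamma_j=\lambda\,\mathbb E\int\sum_ts_jf_j\,(\rho_j-v_j\rho_{j-1})\,d\mathcal D.
$$
At most $H$ terms are nonzero, and $|f_j|,|v_jf_j|\le2$. By (6), replacing both densities by their clipped versions changes $\Gamma_j$ by at most $4^{-J}$.

Fix $z$ and $y\in[e^{-2\kappa},e^{2\kappa}]$. An update increases $(v_j(z)-y)^2$ by at most $2\eta s_jf_j(z)(v_j(z)-y)+4\eta^2|s_j|$. Summing gives the regret bound of Zinkevich (2003),
$$
\sum_ts_jf_j(z)\,(y-v_j(z))\le\frac{(y-1)^2}{2\eta}+2\eta N_j.
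$$
This holds on every transcript and for every such $y$. We may therefore take $y=\bar\rho_j(z)/\bar\rho_{j-1}(z)$ and multiply by $\bar\rho_{j-1}(z)$. The clipped densities lie in $[0.9,1.1]$ and satisfy $(\bar\rho-1)^2\le4.2(\sqrt\rho-1)^2$. Hence
$$
\sum_ts_jf_j(\bar\rho_j-v_j\bar\rho_{j-1})\le\frac5\eta\Big[(\sqrt{\rho_j}-1)^2+(\sqrt{\rho_{j-1}}-1)^2\Big]+3\eta N_j.
$$
Integrating, and using (6) and $60\lambda^2u^2\le0.1$,
$$
\Gamma_j\le0.1(\bar N_j+\bar N_{j-1})+0.5\bar N_j+4^{-J}.\tag{7}
$$

**Step 3: a lower bound on $\Gamma_j$.** Let $(a,w)$ be the state passed from level $j-1$ to level $j$, and put
$$
V^\pm=\exp\big(\lambda(\pm(\mu_{j-1}-a)-w)-5(j-1)\big).
$$
Condition on the data and on the history before the step at level $j-1$, and let $p$ be that step's alarm probability. The quiet outcome leaves the state unchanged, so it contributes exactly $p$ to $\mathbb E(V^++V^-)$. Since $\mathbb Ee^{\pm\lambda\xi}=4/3$, the alarms contribute at most $\frac83e^{-5}p\le p$. Thus
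$$
\mathbb E\sum_t(V^++V^-)\le2\bar N_{j-1}.
$$

At level $j$, the probabilities $p^\pm$ of the two alarm signs satisfy $p^\pm\le W^\pm=V^\pm e^{\pm\lambda(\mu_j-\mu_{j-1})-5}$. Using $\log x\ge1-1/x$ at $x=e^4p^\pm/V^\pm$,
$$
\pm\lambda(\mu_j-\mu_{j-1})\,p^\pm\ge p^\pm\Big(5+\log\frac{p^\pm}{V^\pm}\Big)\ge2p^\pm-e^{-4}V^\pm.
$$
Summing gives $\Gamma_j\ge2\bar N_j-0.04\bar N_{j-1}$. Together with (7), this implies
$$
\bar N_j\le\tfrac14\bar N_{j-1}+4^{-J}.
$$
This inequality is linear, so it survives averaging over the analyst's randomness. Since $\bar N_1\le k$, it yields
$$
\bar N_J\le6k4^{-J},\qquad\sum_{j\ge2}\bar N_j\le\tfrac13\bar N_1+0.01.\tag{8}
$$

**Step 4: accuracy before halting.** Call a processed query *bad* if its final state has $|a-\mathcal Dq|>w+2\alpha$. Consider the *silent run*, which uses the same data and coins but forces $s_J=0$. It agrees with the real run until the first real alarm at level $J$. It is also independent of $S_J$ and of the coins of level $J$.

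Suppose that the silent run has a bad query, and consider the first one. By Chebyshev's inequality, $|\mu_J-\mathcal Dq|\le\alpha$ with conditional probability at least $2/3$. In that case $\max\{W^+,W^-\}\ge e^{\lambda\alpha-5J}=1$, so level $J$ would raise an alarm with probability at least $1/2$. The silent run therefore has a bad query with probability at most $3\,\mathbb P(N_J\ge1)$. By (8),
$$
\mathbb P(\text{the real run has a bad query})\le4\bar N_J\le\frac1{40k}.\tag{9}
$$

**Step 5: halting is unlikely.** Call a level-1 alarm *exceptional* if $|\mu_1-g|\le4\alpha$ or $|\xi|>\alpha$. Each query has such an alarm with probability at most $3e^{-5J}$.

Suppose that $|g-\mathcal Dq|\le\alpha$ and level 1 raises an alarm that is not exceptional. The new state $(a,0)$ has $|a-\mathcal Dq|>2\alpha$. Then either a later level raises an alarm on this query, or the query is bad. By (8), (9) and the assumption on the guesses,
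$$
\bar N_1\le B+3ke^{-5J}+\tfrac1{40}+\tfrac13\bar N_1+0.01.
$$
Hence $\sum_j\bar N_j\le3B$, and by Markov's inequality the mechanism halts with probability at most $1/20$. If it does not halt and no query is bad, every error is at most $5\alpha+2\alpha$. By (9), this has probability at least $9/10$. ∎

### A.5 Proof of Proposition 5.1

Each oracle call is a round of $d$ queries, so the upper bound is Theorem 3.2 with $k=dT$ and $r=T$.

For the lower bound, use the attack of Lemma A.2 with these parameters and accuracy $3\alpha$. Pad each round with zero queries, so that it becomes one of the finitely many maps $Q_1,\dots,Q_N:\mathcal Z\to\{0,\pm1\}^d$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near the origin and supported in $\{\|x\|_1\le2\}$, with $\|\nabla\psi\|_\infty\le1$. Take points $\theta^{(1)},\dots,\theta^{(N)}$ at mutual $\ell_1$-distance more than $4$, and set
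$$
l(\theta,z)=\frac13\sum_{i=1}^N\psi(\theta-\theta^{(i)})\,\langle\theta-\theta^{(i)},Q_i(z)\rangle.
$$
Then $\|\nabla_\theta l\|_\infty\le1$ and $\nabla_\theta l(\theta^{(i)},z)=Q_i(z)/3$. An oracle for $l$ with accuracy $\alpha$ answers every round of the attack within $3\alpha$, so Lemma A.2 gives the lower bound. If $d\ge(T/\alpha^2)^{1.01}$, both $\log(\alpha^2d/T)$ and $\log(dT)$ are of order $\log d$, which proves the last claim. ∎
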